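\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\newcommand{\SCT}{\mathrm{SCT}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\cas}{\mathsf{case}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\tl}{\mathsf{tl}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\pack}{\mathsf{pack}}
\newcommand{\unpack}{\mathsf{unpack}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
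\newcommand{\rw}{\longrightarrow}

\title{Classification of simply typed size-change recursion\\
up to conversion using groups of call matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a recursive program can be encoded so that its rewrite rules
still hold by conversion on open terms. We answer at the level of call
graphs, for simply typed programs given by case trees over a first-order
data type, each argument of a call being compared with at most one
pattern. All the programs with a given call graph are definable in
G\"odel's System~T if and only if every group of loop matrices has a common
strictly decreasing argument. Restricted to cyclic groups, this condition
is the size-change criterion of Blanqui and Genestier, and it also
characterizes definability by programs satisfying that criterion.
Restricted to trivial groups, it is the criterion of Lee, Jones and
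Ben-Amram, and it characterizes definability by multiset recursion. The
three levels are distinct.
\end{abstract}

\section{Introduction}

The Size-Change Termination principle (SCT) of Lee, Jones and Ben-Amram
\cite{ljb} describes each call of a program by a matrix and inspects the
products of these matrices along loops. Blanqui and Genestier \cite{bg}
brought it to the $\lambda\Pi$-calculus modulo rewriting, building on
Wahlstedt's thesis \cite{wahlstedt} and on the Computability Closure
\cite{blanqui}. Their formulation has a peculiarity. It asks for a strict
decrease on the diagonal of \emph{every} loop matrix, whereas \cite{ljb},
and their later work with Hermant \cite{bgh}, ask for it only in idempotent
ones. Thus it rejects
\begin{equation}\label{add}
\add\;0\;y\rw y,\qquad \add\,(S\,x)\,y\rw S\,(\add\;y\;x).
\end{equation}
The loss looks harmless, since one can unfold $\add$ into two mutually
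recursive functions that leave their arguments in place, and these are
accepted.

However, the unfolded function no longer satisfies the second rule by
conversion. This matters in a type theory, where conversion of open terms
decides what is well typed. So one may ask which definitions can be
encoded, \emph{together with their rules}, by definitions that the criterion
of \cite{bg} accepts. One may ask the same of two older forms of recursion:
recursors, and the multiset decrease allowed by the Computability Closure.

Earlier work does not settle these questions. Ben-Amram \cite{benamram}
showed that first-order size-change terminating programs compute the
multiply recursive functions, but this concerns closed arguments. The
translations of pattern matching to eliminators \cite{gmm,cdp} preserve
conversion, but they treat structural recursion. Grotenhuis and Otten
\cite{go} translate arbitrary size-change arguments into proofs by
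induction. They do so by unfolding, and point out that the open problem of
conservativity over eliminators calls for a translation that respects the
reduction of open terms.

In this paper, we show that the answers are governed by the groups
contained in the semigroups of loop matrices. Call \emph{pivot} of such a
group an argument that decreases strictly, in place, in all its elements.
Theorem~\ref{main} states that, for every call graph, the two conditions on
each line below are equivalent.
\begin{center}
\begin{tabular}{l|l}
There is a pivot for & All programs with this call graph are definable\\
\hline
every group & in G\"odel's System $\T$\\
every cyclic group (as in \cite{bg}) & by programs satisfying the criterion of \cite{bg}\\
every trivial group (as in \cite{ljb}) & by multiset recursion
\end{tabular}
\end{center}
The three notions of definability are distinct. The criterion of \cite{bg}
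therefore has a strength of its own, strictly between recursors and full
SCT.

We prove this for simply typed higher-order programs, given by case trees
over free first-order constructors. Our matrices compare each argument of a
call with at most one pattern, which is a restriction for closed arguments
only. Type-level rules and rules on constructors, both allowed in
\cite{bg}, are not covered.

\section{Programs and definability}

Fix a finite set $\cC$ of constructors, containing a constant $0$ and a
unary $S$. Types are built from one base type $D$ by arrows and finite
products. We write $D^n\to A$ for the curried type, $\bar t$ for a sequence
of terms, and $\bar t[i:=u]$ for $\bar t$ with its $i$-th entry replaced
by~$u$.

Let $\Lambda$ be the simply typed $\lambda$-calculus with tuples,
projections, the constructors $c:D^{\ar(c)}\to D$, and a constant $\cas$ for
each result type. Its conversion $\equiv$ is generated by $\beta$, the
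projection of tuples, and
$\cas\,(c\,\bar y)\,\bar b\equiv b_c\,\bar y$, where $\bar b$ is indexed
by $\cC$. There is no $\eta$-rule. Every type has a closed inhabitant, and
we fix one as a default value.

A \emph{theory} extends $\Lambda$ with typed constants and equations. Its
conversion is the congruence that they generate, closed under substitution.
System $\T$ is the theory with, for each result type, a recursor satisfying
\[
\rec\,\bar b\,(c\,y_1\dots y_m)\equiv
b_c\,y_1\dots y_m\,(\rec\,\bar b\,y_1)\dots(\rec\,\bar b\,y_m).
\]

\begin{definition}[Program]
A \emph{program} consists of finitely many symbols $f:D^{\ar(f)}\to A_f$,
with arbitrary result types $A_f$, and finitely many well-typed rules
$f\,p_1\dots p_{\ar(f)}\rw r$, subject to two conditions.
\begin{itemize}
\item The left-hand sides for $f$ are distinct leaves of a \emph{case tree}.
Such a tree is obtained from $f\,\bar x$ by repeatedly splitting a variable
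into the patterns $c\,\bar y$, with $c\in\cC$ and $\bar y$ fresh. Some
leaves may have no rule.
\item The term $r$ is built from $\Lambda$, the symbols of the program and
the variables of $\bar p$. Every occurrence of a symbol $g$ in $r$ heads a
subterm $g\,t_1\dots t_{\ar(g)}$, named a \emph{call}.
\end{itemize}
The program is \emph{definable in} a theory if there are closed terms $F_f$
of that theory such that each rule becomes a conversion when every $f$ is
replaced by $F_f$. It is \emph{definable by} another program if it is
definable in the theory whose equations are the rules of the latter.
\end{definition}

Arguments of higher type are abstracted in right-hand sides. For instance,
the recursor is obtained from the program
\begin{equation}\label{recprog}
R\,(c\,\bar y)\rw\lambda\bar b.\;b_c\,\bar y\,(R\,y_1\,\bar b)\dots(R\,y_m\,\bar b)
\qquad(c\in\cC).
\end{equation}
In proofs, we let right-hand sides and the terms $F_f$ contain further free
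variables $\bar u$, named \emph{parameters}. This adds no generality: one
can abstract each right-hand side over $\bar u$ and apply each call to
$\bar u$, without affecting patterns or the comparisons made below.

We shall need to store several values of one type in a single value of that
type. Let $\Str=D\to D$ and $\tl\,s=\lambda n.\,s\,(S\,n)$. Using $\cas$,
define $\sel$ and $a\cdot s$ so that, for numerals $a\le m$, we have
$\sel\,a\,u_0\dots u_m\equiv u_a$, $(a\cdot s)\,0\equiv a$ and
$(a\cdot s)\,(S\,n)\equiv s\,n$. For terms of type $\Str\to A$, let
\begin{align*}
\pack(u_0,\dots,u_m)&=\lambda s.\;\sel\,(s\,0)\,(u_0\,(\tl\,s))\dots(u_m\,(\tl\,s)),\\
\unpack_a(u)&=\lambda s.\;u\,(a\cdot s).
\end{align*}
Then $\unpack_a(\pack(\bar u))\equiv\lambda s.\,u_a\,(\lambda n.\,s\,n)$.
Consequently,
\begin{equation}\label{unpack}
\unpack_a(\pack(\bar u))\equiv u_a
\end{equation}
whenever $u_a$ is convertible to a $\pack$, or to some $\lambda s.\,t$ with
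$s$ not free in $t$.

\section{Three Size-Change Termination principles}

\begin{definition}[Call graph]
A \emph{call graph} is a finite directed multigraph whose nodes have
arities. Each edge from $f$ to $g$ carries an $\ar(f)\times\ar(g)$ matrix
over $\{-1,0,\infty\}$ with at most one finite entry in each column.

A program \emph{has} this call graph if the nodes are its symbols, the edges
are its calls, and the following holds for each call $g\,\bar t$ in a rule
$f\,\bar p\rw r$: the entry $(i,j)$ is $0$ only if $t_j=p_i$, and is $-1$
only if $t_j$ is a strict subterm of $p_i$.
\end{definition}

Since left-hand sides are linear, a term $t_j$ that is not closed is a
subterm of at most one $p_i$. So the matrices of \cite{bg} have this form,
except that we keep at most one comparison for a closed argument.

We write a matrix as a pair $(\varphi,\Delta)$. The partial map $\varphi$
sends a column to the row of its finite entry, and
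$\Delta\subseteq\dom\varphi$ is the set of columns containing $-1$. The
usual product (min-plus, with sums truncated at $-1$) reads
\[
(\varphi,\Delta)(\varphi',\Delta')=
\bigl(\varphi\varphi',\ \{j\in\dom(\varphi\varphi')\mid
j\in\Delta'\text{ or }\varphi'(j)\in\Delta\}\bigr).
\]
The matrix $(\varphi_w,\Delta_w)$ of a path $w$ is the product of those of
its edges. The matrices of the nonempty loops at $f$ form a finite semigroup
$L(f)$. A \emph{subgroup} of $L(f)$ is a subsemigroup that is a group. Its
identity may be any idempotent matrix.

\begin{definition}[$\SCT_k$]
A \emph{pivot} of a subgroup is a position $i$ such that all its elements
have $-1$ at $(i,i)$. For $k\in\mathbb N\cup\{\infty\}$, a call graph
satisfies $\SCT_k$ if, for every node $f$, every subgroup of $L(f)$ generated
by at most $k$ elements has a pivot. A program satisfies $\SCT_k$ if it has
a call graph that does.
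\end{definition}

These conditions are decidable. The trivial subgroups are the idempotents,
so $\SCT_0$ is the criterion of \cite{ljb,bgh}. The next level is that
of~\cite{bg}:

\begin{lemma}\label{cyclic}
$\SCT_1$ holds if and only if every loop matrix has a $-1$ on its diagonal.
\end{lemma}

\begin{proof}
A $-1$ on the diagonal of a matrix persists in its powers, which gives one
direction. Conversely, let $M=(\varphi,\Delta)$ be a loop matrix, with $M^m$
idempotent. Then $M^{m+1}$ generates a cyclic group with identity $M^m$. Its
pivot $i$ satisfies $\varphi^m(i)=i=\varphi^{m+1}(i)$, so $\varphi(i)=i$.
As $M^m$ has $-1$ at $(i,i)$, so does $M$.
\end{proof}

The following lemma lets us transform call graphs. In particular, it shows
that $\SCT_k$ is preserved when an edge is replaced by a path, through new
nodes, with the same matrix.

\begin{lemma}\label{transfer}
Let $\cG$ and $\cG'$ be call graphs with loop semigroups $L$ and $L'$, and
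let $K$ be a set of common nodes such that $L'(g)\subseteq L(g)$ for all
$g\in K$. Assume that every loop of $\cG'$ avoiding $K$ has a matrix
$(\id,\Delta)$ with $\Delta\ne\emptyset$. If $\cG$ satisfies $\SCT_k$, then
so does $\cG'$.
\end{lemma}

\begin{proof}
Let $H$ be a subgroup of $L'(f)$ with at most $k$ generators. We may assume
$f\notin K$. If no element of $H$ comes from a loop meeting $K$, then all
its elements are idempotents $(\id,\Delta)$ with $\Delta\neq\emptyset$. So
$H$ is trivial and has a pivot.

Otherwise, by taking a power, the identity of $H$ comes from a loop through
some $g\in K$. Write it $PQ$, where $P$ is the matrix of a path from $f$ to
$g$, and $Q$ that of a path back. The map $M\mapsto QMP$ is a homomorphism
from $H$ to $L'(g)$, and it is injective since $P(QMP)Q=M$. Its image thus
has a pivot $i$. Let $i'=\varphi_P(i)$. For $M\in H$ we have
$\varphi_Q\varphi_M(i')=i$. So the entry $(i',i')$ of $M=PQM$ is the
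truncated sum of the same three entries as the entry $(i,i)$ of $QMP$.
Hence $i'$ is a pivot of~$H$.
\end{proof}

\section{Reduction to permutative flowcharts}

Unfolding a call graph represents a symbol by several terms, according to
the calls that led to it. For definability we must use a single term. In
this section we show that calls which forget or duplicate arguments can
nevertheless be eliminated, in any theory. That groups are what remains is
reminiscent of their role in the equational theory of fixed points
\cite{esik}.

A \emph{direction} is a pair $(c,l)$ with $c\in\cC$ and $1\le l\le\ar(c)$.

\begin{definition}[Flowchart]
A \emph{flowchart} is a program, given with a call graph, in which each
symbol has exactly one rule, of one of two forms:
\begin{itemize}
\item a \emph{branch} $f\,\bar x\rw r$;
\item a \emph{test} $f\,\bar x[i:=c\,\bar y]\rw r$ of a position $i$ in a
direction $(c,l)$, in which every call has the form $g\,\bar x[i:=y_l]$ and
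the matrix $(\id,\{i\})$.
\end{itemize}
It is \emph{permutative} if $\varphi_e$ is a total bijection for every
edge $e$.
\end{definition}

\begin{lemma}\label{flow}
Every program satisfying $\SCT_k$ is definable by a flowchart satisfying
$\SCT_k$.
\end{lemma}

\begin{proof}
Let $e$ be a call $g\,\bar t$ in a rule $f\,\bar p\rw r$. For each
$j\in\Delta_e$, a nonempty sequence of directions leads from
$p_{\varphi_e(j)}$ to $t_j$. Introduce a chain of new symbols of the type of
$g$, with rules $g'\,\bar x[j:=c\,\bar y]\rw g''\,\bar x[j:=y_l]$, that
follows these sequences one after the other and ends in $g$. Let $g_e$ be
its first symbol, or $g$ if $\Delta_e=\emptyset$.

Take fresh variables $\bar x$ for the arguments of $f$. In each call $e$,
replace $g$ by $g_e$, and $t_j$ by $x_{\varphi_e(j)}$ for all
$j\in\dom\varphi_e$. Then replace the rules of $f$ by one branch, whose
right-hand side is the nested $\cas$ expression on $\bar x$ given by the
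case tree. At its leaves, put the modified right-hand sides or default
values. Substituting $\bar p$ for $\bar x$ and running the chains gives back
the original rule. Each edge $e$ has become a path with matrix
$(\varphi_e,\emptyset)(\id,\Delta_e)=(\varphi_e,\Delta_e)$, so
Lemma~\ref{transfer} applies.
\end{proof}

\begin{proposition}\label{reduction}
Let $\cE$ be a theory. If all permutative flowcharts satisfying $\SCT_k$ are
definable in $\cE$, then so are all programs satisfying $\SCT_k$.
\end{proposition}

\begin{proof}
By Lemma~\ref{flow}, it suffices to treat flowcharts. We proceed by
induction on the largest arity $n$. If $n=0$, the flowchart is permutative.
Otherwise, say that a symbol is \emph{high} if its arity is $n$, and
\emph{low} if not. We shall define the high symbols from a table of the
values of low symbols that they may need, and define these tables together
with the low symbols. The tables extend the course-of-values tables
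of~\cite{gmm} to several arguments. For a total map $\varphi$, write
$\bar t\circ\varphi$ for the sequence of the $t_{\varphi(j)}$.

\medskip\noindent\emph{Exits.}
Let $e$ be a call $g\,\bar t$ in the branch $f\,\bar x\rw r$ of a high
symbol, with $\varphi_e$ not surjective. Let $\bar x'$ list the $x_i$ for
$i\in\im\varphi_e$. Add a low symbol $q$ with the rule
$q\,\bar x'\rw\lambda\bar z.\,g\,\bar t'$, where $t'_j$ is $t_j$ if
$j\in\dom\varphi_e$ and $z_j$ otherwise. Replace the call by $q\,\bar x'$
applied to the $t_j$ with $j\notin\dom\varphi_e$. This subdivides $e$, so it
preserves $\SCT_k$.

We may therefore assume that each call made by a high symbol is of one of
two kinds. Either it goes to a high symbol and its map is a bijection, or it
is an \emph{exit}: a call $q\,(\bar x\circ\varphi)$ in a branch, with $q$
low and $\varphi$ total and injective.

For $f$ high, let $R_f$ be the finite set of triples $(q,\varphi,\Delta)$
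such that $(\varphi,\Delta)$ is the matrix of a path from $f$ to a low
symbol $q$ whose other nodes are high. These maps $\varphi$ are total and
injective.

\medskip\noindent\emph{Tables.}
For each low $q$, set $\Delta$ of positions of $q$, position $j$ of $q$ and
direction $(c,l)$, introduce \emph{table symbols} $q_\Delta$ and
$q_{\Delta,j,c,l}$. They have arity $\ar(q)$, result type $\Str\to A_q$, and
the following rules, in which the map of every call is the identity:
\begin{align*}
q_\emptyset\,\bar x&\rw\lambda s.\;q\,\bar x,\\
q_\Delta\,\bar x&\rw\pack\bigl(q_{\Delta',j,c,l}\,\bar x\ :\
   \Delta'\cup\{j\}=\Delta,\ (c,l)\text{ a direction}\bigr)
   \qquad(\Delta\ne\emptyset),\\
q_{\Delta,j,c,l}\,\bar x[j:=c\,\bar y]&\rw q_\Delta\,\bar x[j:=y_l].
\end{align*}
In the second rule, $j\in\Delta'$ is allowed, and the components are listed
in a fixed order. By \eqref{unpack}, these rules imply
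\begin{equation}\label{shift}
\unpack_{(\Delta,j,c,l)}\bigl(q_{\Delta\cup\{j\}}\,\bar x[j:=c\,\bar y]\bigr)
\equiv q_\Delta\,\bar x[j:=y_l].
\end{equation}
For $f$ high, let $\Tab_f(\bar t)$ be the tuple of the terms
$q_\Delta\,(\bar t\circ\varphi)$, indexed by $(q,\varphi,\Delta)\in R_f$. Let
$\Theta_f$ be its type.

\medskip\noindent\emph{The inner flowchart.}
For each high $f$ with rule $f\,\bar p\rw r$, take a symbol $\hat f$ of arity
$n$ and result type $\Theta_f\to A_f$, with the rule
$\hat f\,\bar p\rw\lambda\theta.\,\hat r$. To obtain $\hat r$ from $r$,
replace each exit $q\,(\bar x\circ\varphi)$ by
$\theta_{(q,\varphi,\emptyset)}\,(\lambda z.\,0)$, and each high call
$g\,\bar t$ by $\hat g\,\bar t\,\theta'$. The component of the tuple
$\theta'$ at $(q,\varphi,\Delta)\in R_g$ is:
\begin{itemize}
\item $\theta_{(q,\psi\varphi,\Delta)}$, if the rule is a branch and
$\bar t=\bar x\circ\psi$;
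\item $\theta_{(q,\varphi,\Delta)}$, if the rule tests a position outside
$\im\varphi$;
\item $\unpack_{(\Delta,j,c,l)}(\theta_{(q,\varphi,\Delta\cup\{j\})})$, if it
tests the position $\varphi(j)$ in the direction $(c,l)$.
\end{itemize}
In each case the index of $\theta$ lies in $R_f$, because it is obtained by
multiplying $(\varphi,\Delta)$ on the left by the matrix of the call. This
flowchart is permutative and its call graph is a subgraph of the original
one. By assumption, it is defined in $\cE$ by some terms $\hat F_f$.

\medskip\noindent\emph{The outer flowchart.}
It consists of the low symbols and the table symbols. In the rules of the
low symbols, replace each call $e=g\,\bar t$ to a high symbol, innermost
first, by $\hat F_g\,\bar t\;\Tab_g(\bar t)$, treating $\hat F_g$ as a
parameter. Such calls occur only in branches. The new call
$q_\Delta\,(\bar t\circ\varphi)$ receives the matrix
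$(\varphi_e\varphi,\emptyset)$. Copies of calls nested in $\bar t$ keep their
matrices.

A path from $q_\Delta$ to $q$ through table symbols tests exactly the
positions in $\Delta$, so its matrix is $(\id,\Delta)$. Preceded by the new
call, it has the matrix $(\varphi_e,\emptyset)(\varphi,\Delta)$. By
definition of $R_g$, this is the matrix of an original path with the same
ends. Moreover, a loop through table symbols only has the identity map and
contains a test. By Lemma~\ref{transfer}, with $K$ the set of low symbols,
the outer flowchart satisfies $\SCT_k$. Its arities are less than $n$, so it
is definable in $\cE$ by induction. From now on, its symbols stand for their
defining terms.

\medskip\noindent\emph{Verification.}
For $f$ high, let $F_f=\lambda\bar x.\,\hat F_f\,\bar x\;\Tab_f(\bar x)$. The
original rules of the low symbols hold by construction. For a high rule, we
have $F_f\,\bar p\equiv\hat r[\theta:=\Tab_f(\bar p)]$. Under this
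substitution, an exit becomes
$q_\emptyset\,(\bar x\circ\varphi)\,(\lambda z.\,0)\equiv
q\,(\bar x\circ\varphi)$. For a high call $g\,\bar t$, we get
$\theta'\equiv\Tab_g(\bar t)$ componentwise. This is immediate in the first
two cases above. In the third, $\varphi$ is injective, so
$\bar p\circ\varphi$ and $\bar t\circ\varphi$ differ only at $j$, and
\eqref{shift} applies. The call is thus converted to $F_g\,\bar t$, and the
rule holds.
\end{proof}

\section{Recursors and multiset recursion}

We can now prove the two positive results.

\begin{proposition}\label{posT}
Every program satisfying $\SCT_\infty$ is definable in $\T$.
\end{proposition}

\begin{proof}
By Proposition~\ref{reduction}, we may consider a permutative flowchart. We
use induction on the number of symbols plus the number of calls. If some
nonempty proper set of symbols is closed under calls, we define it first,
and then define the other symbols with the former as parameters. A single
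symbol without calls is definable in $\Lambda$. So assume that the graph is
strongly connected and has an edge, and fix a symbol $f$.

Choose $(\varphi,\Delta)\in L(f)$ with $\Delta$ as large as possible. As all
maps are total, multiplication on the left can only enlarge $\Delta$. So the
idempotent power of this matrix is $\varepsilon=(\id,\Delta)$, and all the
elements of the semigroup $L(f)\varepsilon$ have the same second component
$\Delta$. This semigroup therefore embeds in a finite symmetric group, and
is a subgroup. Its pivot $i$ is fixed by the map of every loop at $f$.

For each symbol $g$, let $i_g=\varphi_w(i)$, where $w$ is a path from $g$ to
$f$. This does not depend on $w$, since $\varphi_u\varphi_w(i)=i$ for any
path $u$ from $f$ to $g$, and $\varphi_u$ is injective. Hence
$\varphi_e(i_{g'})=i_g$ for every edge $e$ from $g$ to $g'$.

Let $Q$ be the set of calls made by those symbols $g$ that test the position
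$i_g$. It is nonempty because $i\in\Delta$. For $e\in Q$, let $g_e$ be the
called symbol and $(c_e,l_e)$ the direction of the test. Replace the head of
each call $e\in Q$ by a new parameter $u_e$. By induction, the resulting
flowchart is defined by some terms $F'_g$. For a tuple $v$ indexed by $Q$,
write $F'_g[v]$ for the result of substituting its projections for the $u_e$.
One use of the recursor gives a term $U$ such that
\[
(U\,(c_e\,\bar y))_e\equiv F'_{g_e}[U\,y_{l_e}]\qquad(e\in Q),
\]
the remaining components being default values. Let
$F_g=\lambda\bar x.\;F'_g[U\,x_{i_g}]\,\bar x$.

Consider a rule $g\,\bar p\rw r$. If it does not test $i_g$, then each of its
calls $g'\,\bar t$ has $t_{i_{g'}}=p_{i_g}$. So the rule for $F_g$ is an
instance of the rule for $F'_g$. If it tests $i_g$, then $F_g\,\bar p$ is
convertible to $r$ with each call $e=g_e\,\bar t$ replaced by
$(U\,(c_e\,\bar y))_e\,\bar t$. This term is convertible to
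$F_{g_e}\,\bar t$, since the entry of $\bar t$ at $i_{g_e}$ is $y_{l_e}$.
\end{proof}

Say that a program is a \emph{multiset program} if, for each call
$g\,\bar t$ in a rule $f\,\bar p\rw r$, the sequence $\bar t$ is obtained from
$\bar p$ by replacing one entry by a strict subterm and permuting. This is a
special case of the decrease required by the multiset status in the
Computability Closure \cite{blanqui}. A multiset program satisfies $\SCT_0$,
since an idempotent permutation is the identity.

\begin{proposition}\label{posmul}
Every program satisfying $\SCT_0$ is definable by a multiset program.
\end{proposition}

\begin{proof}
In a permutative flowchart satisfying $\SCT_0$, every loop contains a test.
So the process of replacing each call to a branch symbol by the
corresponding instance of its right-hand side terminates. After it, the
tests form a multiset program, and the branch symbols are explicitly defined
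from that program. Now apply Proposition~\ref{reduction} to the disjoint
union of all multiset programs. A definition and the conversions that
justify it use only finitely many of them, and their union is a multiset
program.
\end{proof}

\section{A model with coloured infinite branches}

For the negative results, we build a model in which infinite data carry
colours, and in which every program satisfying $\SCT_1$ has a solution that
treats all colours alike. Three known ideas go into it. Several error values
make the order of evaluation observable \cite{ccf}. An infinite computation
of a simply typed program can be charged to one infinite sequence of calls
\cite{ktw}. Invariance under permutations forbids choices, as in the
Fraenkel--Mostowski models \cite{jech}. We use no result of these works.

Let $X$, the set of \emph{colours}, be a copy of $\mathbb R$. Let
$B=X\sqcup\mathbb N\sqcup\cC$, with the discrete topology.

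\begin{definition}[Space]
A \emph{space} is a closed subset $E$ of a power $B^O$ that contains, for
each colour $\gamma$, the constant function $\bot_\gamma$ with value
$\gamma$. The elements of $O$ are its \emph{observations}. For
$Y\subseteq X$, let $u\le_Y v$ if, for all $o\in O$, either $u(o)\in Y$ or
$u(o)=v(o)$. A \emph{morphism} is a map that preserves every $\le_Y$.
\end{definition}

Morphisms need not be continuous. Each $\le_Y$ is a closed preorder, and
$\le_{\{\gamma\}}$ is an order with least element $\bot_\gamma$. A product of
spaces is a space. The morphisms from $E$ to $E'\subseteq B^{O'}$ form a
space with observations $E\times O'$, on which the preorders are pointwise.
As for monotone maps between preorders, this gives a cartesian closed
category.

We interpret $D$ by the set of finite and infinite constructor trees in which
a leaf may also be a colour, and in which each infinite branch is given a
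colour. The observations are the finite and infinite sequences $\nu$ of
directions. To compute $d(\nu)$, walk down $d$ from the root as follows.
\begin{itemize}
\item At a colour, return it.
\item At a constructor $c$, return $c$ if $\nu$ is exhausted, and move to the
$l$-th child if the next direction is $(c,l)$. Otherwise return the number of
steps made.
\item If the walk never stops, return the colour of the branch followed.
\end{itemize}
This set of trees is closed. Indeed, a point $u$ of its closure agrees with
some tree on any finite set of observations. Its values on finite sequences
thus determine a tree, up to the colours of branches. If the walk along an
infinite $\nu$ stops in that tree, then $u(\nu)$ is its result. If not,
$u(\nu)$ can be neither a number nor a constructor, so it provides the colour
of the branch.

Constructors are interpreted in the obvious way, and $\cas$ returns
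$\bot_\gamma$ on the leaf $\gamma$. They are morphisms, for two reasons. First,
$c\,\bar d\le_Y c\,\bar d'$ if and only if $\bar d\le_Y\bar d'$. Second,
$d\le_Y d'$ implies that $d$ is a leaf in $Y$ or has the same root as $d'$.
We obtain a model of $\Lambda$. Write $\infty_\gamma$ for the tree
$S\,(S\,\cdots)$ whose branch has colour $\gamma$, so that
$S\,\infty_\gamma=\infty_\gamma$.

A permutation $\sigma$ of $X$ acts on trees by recolouring, on tuples
componentwise and on morphisms by conjugation. It carries $\le_Y$ to
$\le_{\sigma Y}$. An element is \emph{invariant} if all permutations fix it.
The constants of $\Lambda$ are invariant. Let $\cM$ be the theory that has a
constant for each invariant element of each type, and all the equations true
in the model. Its closed terms denote invariant elements.

\begin{lemma}\label{proj}
Let $P$ be a nonempty set with $|P|\le|X|$. Every morphism $h:X^P\to B$ is
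constant or is a projection $\kappa\mapsto\kappa(\pi)$ with $\pi\in P$.
\end{lemma}

\begin{proof}
Let $\kappa$ be injective and $b=h(\kappa)$. If $\kappa'$ agrees with
$\kappa$ on $\kappa^{-1}(b)$, then $\kappa\le_{X\setminus\{b\}}\kappa'$, so
$h(\kappa')=b$. Suppose that $h$ is not constant. Then each injective
$\kappa$ has a point $\pi_\kappa$ such that $h(\kappa')=\kappa(\pi_\kappa)$
whenever $\kappa'$ agrees with $\kappa$ at $\pi_\kappa$.

Fix an injective $\kappa_0$, and let $\pi=\pi_{\kappa_0}$ and
$\gamma=\kappa_0(\pi)$. For a colour $\delta\ne\gamma$, take an injective
$\kappa$ that avoids $\gamma$ and has $\kappa(\pi)=\delta$. If
$\pi_\kappa\ne\pi$, a map that agrees with $\kappa_0$ at $\pi$ and with
$\kappa$ at $\pi_\kappa$ would have two different images under $h$. So
$\pi_\kappa=\pi$. As $\delta$ is arbitrary, $h$ is the projection at $\pi$.
\end{proof}

We next solve recursive equations with a prescribed colour for each path of
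calls. Consider a finite graph, with a space $E_f$ for each node $f$ and a
morphism $\Phi_f:\prod_{e:f\to g}E_g\to E_f$. Let $P_f$ be the set of maximal
paths from $f$, finite or infinite. For a \emph{colouring}
$\kappa\in X^{P_f}$ and an edge $e:f\to g$, define $\kappa_e\in X^{P_g}$ by
$\kappa_e(\pi)=\kappa(e\pi)$. Together, the $\Phi_f$ form an endomorphism
$\Phi$ of $\prod_fE_f$.

\begin{lemma}\label{fix}
For each colour $\gamma$, the morphism $\Phi$ has a least fixed point
$z^\gamma$ for $\le_{\{\gamma\}}$. There is a unique family of morphisms
$Z_f:X^{P_f}\to E_f$ that sends each constant colouring $\gamma$ to
$z^\gamma_f$ and satisfies
\begin{equation}\label{Z}
Z_f(\kappa)=\Phi_f\bigl((Z_g(\kappa_e))_{e:f\to g}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Iterate $\Phi$ transfinitely from $\bot_\gamma$. The sequence increases for
$\le_{\{\gamma\}}$, so each observation changes at most once. Suprema are
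thus pointwise limits, and exist by closedness. The sequence stabilizes at
$z^\gamma$. If $\gamma\in Y$, then $z^\gamma\le_Y z^\delta$ for every colour
$\delta$, by induction along the two iterations. So
$\gamma\mapsto z^\gamma$ is a morphism.

Let $P^n_f$ be the finite set of truncations of paths in $P_f$ to at most $n$
edges. We identify $X^{P^n_f}$ with the colourings \emph{of level $n$}, those
that depend only on this truncation. Define morphisms $Z^n_f$ on them by
$Z^0_f(\gamma)=z^\gamma_f$ and
$Z^{n+1}_f(\kappa)=\Phi_f((Z^n_g(\kappa_e))_e)$. As $z^\gamma$ is a fixed
point, $Z^{n+1}_f$ extends $Z^n_f$.

Let $o$ be an observation of $E_f$. By Lemma~\ref{proj}, the maps
$\kappa\mapsto Z^n_f(\kappa)(o)$ are either all equal to one constant, or are
the projections at the successive truncations of one path $\pi\in P_f$.
Define $Z_f(\kappa)(o)$ to be that constant or $\kappa(\pi)$, respectively.
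Finitely many observations involve finitely many paths, which are separated
at some level $n$. On these observations, $Z_f(\kappa)$ agrees with a value
of $Z^n_f$. Hence $Z_f(\kappa)\in E_f$ by closedness, and $Z_f$ is a morphism
extending every $Z^n_f$.

By Lemma~\ref{proj}, two morphisms on $X^{P_f}$ that agree on the colourings
of finite level are equal. This gives \eqref{Z}. It also gives uniqueness,
since the two conditions determine $Z_f$ at each finite level.
\end{proof}

It remains to read the colouring off the arguments. This is where $\SCT_1$
is used. In a permutative flowchart, a position $i_0$ at the start of an
infinite path $e_1e_2\dots$ determines a \emph{thread} $i_0,i_1,\dots$ by
$\varphi_{e_m}(i_m)=i_{m-1}$. The edge $e_m$ \emph{tests} the thread if its
source tests the position $i_{m-1}$. A \emph{selector} assigns to each
infinite path $\pi$ a position $\chi(\pi)$ whose thread is tested infinitely
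often, in such a way that $\chi(e\pi)=\varphi_e(\chi(\pi))$.

\begin{lemma}\label{selector}
A permutative flowchart satisfying $\SCT_1$ has a selector.
\end{lemma}

\begin{proof}
Consider the graph on infinite paths with an arrow from each $e\pi$ to $\pi$.
Since the $\varphi_e$ are bijections, one value of $\chi$ determines it on a
whole connected component. The property of being tested infinitely often
propagates as well. Each vertex has one outgoing arrow, so a component has at
most one cycle, and only that cycle can cause an inconsistency.

In a component without a cycle, choose any path. It contains infinitely many
tests, because every loop contains one. So one of its finitely many threads
is tested infinitely often, and we choose it. In a component with a cycle,
take a path $\pi$ on the cycle and the shortest loop $w$ with $\pi=w\pi$.
Consistency means that $\varphi_w$ fixes $\chi(\pi)$. By Lemma~\ref{cyclic},
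the matrix of $w$ has a $-1$ at some $(i,i)$, and we take $\chi(\pi)=i$.
\end{proof}

\begin{proposition}\label{model}
Every program satisfying $\SCT_1$ is definable in $\cM$. Moreover, the
recursors of $\T$ have invariant interpretations that are given by an
explicit set-theoretic definition, involving no choice.
\end{proposition}

\begin{proof}
By Proposition~\ref{reduction}, we may consider a permutative flowchart. Let
$\chi$ be a selector. Let $E_f$ interpret the type of $f$. Define
$\Phi_f((z_e)_e)$ by the rule of $f$, with $z_e$ at the head of the call $e$.
For a test we use $\cas$, with default values for the other constructors.
The $\Phi_f$ are denoted by terms of $\Lambda$, so they are invariant
morphisms. Take $Z_f$ from Lemma~\ref{fix}. Since
$\sigma z^\gamma=z^{\sigma\gamma}$, uniqueness gives
$Z_f(\sigma\kappa)=\sigma Z_f(\kappa)$ for every permutation $\sigma$.

If a tuple $\bar d$ of trees matches the left-hand side of $f$, write
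$\bar d\cdot e$ for the arguments of the call $e$. These arguments are pattern
variables. So $\Phi_f((z_e)_e)\,\bar d$ depends on $z_e$ only through
$z_e\,(\bar d\cdot e)$. If $\bar d$ does not match, it does not depend on the
$z_e$ at all.

For an infinite path $\pi$, let $\nu(\pi)$ be the infinite sequence of
directions in which the selected thread is tested. Let
$o_\pi(\bar d)=d_{\chi(\pi)}(\nu(\pi))$. A colouring $\kappa$ is
\emph{admissible} for $\bar d$ if $\kappa(\pi)=o_\pi(\bar d)$ whenever $\pi$ is
infinite and $o_\pi(\bar d)$ is a colour. We set
\[
F_f\,\bar d=Z_f(\kappa)\,\bar d\qquad\text{for any $\kappa$ admissible for }\bar d.
\]

\emph{This does not depend on $\kappa$.} Say that $\pi$ matters for $\bar d$
if $Z_f(\kappa)\,\bar d$ can be changed by changing $\kappa$ at $\pi$ alone. In
that case, by \eqref{Z}, $\bar d$ matches the left-hand side of $f$, and
$\pi=e\pi'$ where $\pi'$ matters for $\bar d\cdot e$. Iterating, we see that
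$\pi$ is infinite and that all its tests succeed. So $\nu(\pi)$ follows an
infinite branch of $d_{\chi(\pi)}$, and $o_\pi(\bar d)$ is a colour. Admissible
colourings thus agree on all the paths that matter. By Lemma~\ref{proj}, each
observation of $Z_f(\kappa)\,\bar d$ is constant in $\kappa$ or is the
projection at such a path.

\emph{$F_f$ is an invariant morphism.} Let $\bar d\le_Y\bar d'$, where we may
assume that $Y$ contains a colour $\gamma$. Take the colourings $\kappa$ and
$\kappa'$ that are admissible for $\bar d$ and $\bar d'$ and have value
$\gamma$ wherever they are unconstrained. If $\kappa(\pi)\notin Y$, then
$\kappa(\pi)=o_\pi(\bar d)=o_\pi(\bar d')=\kappa'(\pi)$. So
$\kappa\le_Y\kappa'$, whence $F_f\,\bar d\le_Y F_f\,\bar d'$. Invariance holds
because $\sigma\kappa$ is admissible for $\sigma\bar d$.

\emph{The rules hold.} Let $\bar d$ match the left-hand side of $f$, and let
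$\kappa$ be admissible for it. Since $\chi(e\pi)=\varphi_e(\chi(\pi))$, if
$o_\pi(\bar d\cdot e)$ is a colour then $o_{e\pi}(\bar d)$ is the same colour.
So $\kappa_e$ is admissible for $\bar d\cdot e$, and \eqref{Z} applied to
$\bar d$ is the rule of $f$.

Finally, Lemma~\ref{flow} turns the program \eqref{recprog} into a permutative
flowchart whose symbols are all unary. It has exactly one selector, and the
selector was the only choice made in the construction.
\end{proof}

\section{Comparing the three principles}

For a call graph $\cG$ and a numeral $N$, let $\cW(\cG,N)$ be the following
program. It walks in $\cG$ as directed by a stream, and counts its steps. Each
node $f$, with outgoing edges $e_a:f\to g_a$ for $0\le a\le m$, has result
type $\Str\to D$ and the rule
\[
f\,(S\,x_1)\dots(S\,x_n)\rw
\lambda s.\;S\,\bigl(\pack(g_0\,\bar t^{\,0},\dots,g_m\,\bar t^{\,m})\;s\bigr).
\]
Here $t^a_j$ is $x_i$ if the entry $(i,j)$ of $e_a$ is $-1$, is $S\,x_i$ if
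that entry is $0$, and is $N$ if the column $j$ has no finite entry. A node
without outgoing edges gets no rule. This program has the call graph $\cG$.

For an infinite path $\pi=e^0e^1\dots$, define a stream $s_\pi$ in the model.
On a tree $d$, it evaluates the observation $d((S,1)^\omega)$. If the result
is a colour, it returns that leaf. If the result is a number $n$, it returns
the index of $e^n$ among the edges that leave its source. This is an
invariant morphism, and $\tl\,s_{e\pi}=s_\pi$. Hence every solution $F$ of
$\cW(\cG,N)$ satisfies
\begin{equation}\label{walk}
F_f\,\bar d\,s_{e\pi}=S\,(F_g\,(\bar d\cdot e)\,s_\pi)
\end{equation}
for every edge $e:f\to g$ and every tuple $\bar d$ of successors. As before,
$\bar d\cdot e$ denotes the arguments of the call. We extend this notation to
paths.

Let $H$ be a subgroup of $L(f)$ with identity $\varepsilon$ and generators
$M_1,\dots,M_m$, where $m\ge1$. Write $\varphi_j$ for the map of $M_j$. Let
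$I$ be the set of positions $i$ such that $\varepsilon$ has $-1$ at $(i,i)$.

\begin{lemma}\label{orbit}
Each $\varphi_j$ permutes $I$, and a point of $I$ fixed by all of them is a
pivot of $H$. Moreover, there are loops $w_1,\dots,w_m$ at $f$ and a numeral
$N$ with the following property. To each injection $\iota:I\to X$ one can
assign a tuple $\bar b(\iota)$ of numerals and trees $\infty_{\iota(i)}$ such
that, in $\cW(\cG,N)$,
\[
\bar b(\iota)\cdot w_j=\bar b(\iota\varphi_j)
\qquad\text{and}\qquad
\sigma\bar b(\iota)=\bar b(\sigma\iota),
\]
and all the arguments met along $w_j$ are successors.
\end{lemma}

\begin{proof}
Let $J$ be the image of $\varphi_\varepsilon$, which is also its set of fixed
points, and let $M=(\varphi,\Delta)\in H$. From $M=\varepsilon M$ and
$\varepsilon=M^{-1}M$, we see that $\im\varphi\subseteq J$ and that $\varphi$
permutes $J$. From $M=M\varepsilon$ and $\varepsilon=M^{-1}M$, we get
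$\Delta\cap J=I$. If $i\in J$ and $\varphi(i)\in I$, then $M=\varepsilon M$
gives $i\in\Delta$, so $i\in I$. Hence $\varphi$ permutes $I$, and the first
claim follows.

Choose loops $u_0,u_1,\dots,u_m$ with matrices $\varepsilon,M_1,\dots,M_m$.
Let $w_j=u_ju_0$, and take $N>|u_0|+\max_j|w_j|$. Let $\bar a(\iota)$ have
$\infty_{\iota(i)}$ at each $i\in I$ and $N$ elsewhere. Let
$\bar b(\iota)=\bar a(\iota)\cdot u_0$. Each edge lowers the least finite
argument by at most one, so only successors are met along $u_0w_j$.

If a loop $w$ has a matrix $(\varphi,\Delta)\in H$, then $\bar d\cdot w$ depends
only on the entries of $\bar d$ in $J$. If these are those of
$\bar a(\iota)$, then $\bar d\cdot w$ agrees on $J$ with
$\bar a(\iota\varphi)$, since $\Delta\cap J=I$ and
$S\,\infty_\gamma=\infty_\gamma$. Applying this to $u_0$, then $u_j$, then
$u_0$, we obtain
$\bar b(\iota)\cdot w_j=\bar a(\iota\varphi_j)\cdot u_0=\bar b(\iota\varphi_j)$.
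\end{proof}

\begin{lemma}\label{xi}
With this $N$, an invariant solution $F$ of $\cW(\cG,N)$ in the model
explicitly determines a map $\xi:\{1,\dots,m\}^\omega\to I$ such that
$\xi(j\rho)=\varphi_j(\xi(\rho))$ for all $j$ and $\rho$.
\end{lemma}

\begin{proof}
Let $v(\iota,\rho)=F_f\,\bar b(\iota)\,s_\pi$, where
$\pi=w_{\rho_0}w_{\rho_1}\cdots$. By \eqref{walk} and Lemma~\ref{orbit},
\begin{equation}\label{v}
v(\iota,j\rho)=S^{|w_j|}\,v(\iota\varphi_j,\rho).
\end{equation}
Iterating shows that $v(\iota,\rho)=\infty_\gamma$ for some colour $\gamma$. By
invariance, $\sigma v(\iota,\rho)=v(\sigma\iota,\rho)$. So $\gamma$ is fixed by
every permutation that fixes $\iota(I)$ pointwise. As $X$ is infinite,
$\gamma=\iota(i)$ for some $i\in I$. Since permutations act transitively on
injections, $i$ does not depend on $\iota$. Let $\xi(\rho)=i$. The required
equation is then \eqref{v}.
\end{proof}

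\begin{theorem}\label{main}
Let $\cG$ be a call graph. For simply typed programs given by case trees over
$\cC$, the following hold.
\begin{enumerate}
\item $\cG$ satisfies $\SCT_\infty$ if and only if every program with call
graph $\cG$ is definable in~$\T$.
\item $\cG$ satisfies $\SCT_1$ if and only if every program with call graph
$\cG$ is definable by a program satisfying $\SCT_1$.
\item $\cG$ satisfies $\SCT_0$ if and only if every program with call graph
$\cG$ is definable by a multiset program.
\end{enumerate}
\end{theorem}

\begin{proof}
From left to right, (1) is Proposition~\ref{posT}, (2) is trivial, and (3) is
Proposition~\ref{posmul}. For the converses, let $H$ be a subgroup of some
$L(f)$, and let $\cW=\cW(\cG,N)$ with $N$ as in Lemma~\ref{orbit}. We show that
the relevant definability of $\cW$ gives $H$ a pivot.

\smallskip
(3) Let $H$ be trivial, with $m=1$, and suppose that it has no pivot. Then
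$I$ is empty and $\bar b$ is a tuple of numerals. A multiset program has a
solution in the full type hierarchy over finite constructor trees, by
recursion on the total size of the arguments. If it defined $\cW$, then $\cW$
would have a solution there too. Equation \eqref{walk} holds in that model as
well. Along $w_1^\omega$ it yields a finite tree $v$ with $v=S^{|w_1|}\,v$,
which is impossible.

\smallskip
(2) Let $H$ be cyclic, with $m=1$. If $\cW$ is definable by a program
satisfying $\SCT_1$, then it has an invariant solution by
Proposition~\ref{model}. For $\rho=1^\omega$, Lemma~\ref{xi} gives
$\xi(\rho)=\varphi_1(\xi(\rho))$. So $\xi(\rho)$ is a pivot.

\smallskip
(1) For a general $H$, a map $\xi$ may exist without a pivot. We show that it
cannot then be explicitly definable, by the argument that Feferman
\cite{feferman} used for ultrafilters. We need two standard facts on Cohen
forcing with finite words over $\{1,\dots,m\}$ \cite[Chapter VII]{kunen}.
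\begin{itemize}
\item Arithmetical statements have the same truth value in the universe $V$
and in the extension $V[\rho]$ by a generic sequence $\rho$.
\item If a formula with parameters in $V$ holds of $\rho$ in $V[\rho]$, then
$\rho$ has a finite prefix $u$ such that the formula holds of $\rho^*$ in
$V[\rho^*]$, for every generic $\rho^*$ extending $u$.
\end{itemize}
Assume that some terms define $\cW$ in $\T$. This is an arithmetical
statement, so it holds in $V[\rho]$. Build the model inside $V[\rho]$, with the
explicit interpretation of the recursors from Proposition~\ref{model}.
Lemma~\ref{xi} gives a map $\xi$ that is defined there by a formula whose
parameters are finite objects, namely terms, loops and matrices.

Let $i=\xi(\rho)$. Take a prefix $u$ for this statement, and write
$\rho=u\rho'$. For each $j$, the sequence $uj\rho'$ is generic, extends $u$,
and generates the same extension $V[\rho]$. Therefore
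$\xi(uj\rho')=i=\xi(u\rho')$. By the equation of Lemma~\ref{xi}, and after
cancelling the permutations given by the letters of $u$, we get
$\varphi_j(\xi(\rho'))=\xi(\rho')$ for all $j$. So $H$ has a pivot. This is a
statement about finite objects, and hence holds in $V$.
\end{proof}

The converses remain true if $\eta$ is added to conversion, since both models
validate it. We end with one example for each level.

The following rule, where $u$ is a parameter, admits no lexicographic order on
its arguments, since neither argument is preserved or decreased in place by
all the calls:
\[
f\,(S\,x)\,(S\,y)\rw u\,(f\,x\,y)\,(f\,x\,x)\,(f\,y\,y).
\]
Its three matrices are idempotent, are closed under products, and each has a
$-1$ on its diagonal. So it satisfies $\SCT_\infty$, and some term of $\T$
satisfies this rule by conversion.

Next, consider
\[
f\,(S\,x_1)\dots(S\,x_5)\rw\lambda s.\;
S\,\bigl(\pack(f\,x_2\,x_3\,x_1\,x_4\,x_5,\ f\,x_2\,x_1\,x_3\,x_5\,x_4)\;s\bigr).
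\]
Here $L(f)$ is the group of order six generated by $(1\,2\,3)$ and
$(1\,2)(4\,5)$, with all finite entries equal to $-1$. Each element fixes a
position, so the rule satisfies the criterion of \cite{bg}. No position is
fixed by the whole group. Since this program is $\cW(\cG,N)$ for its own call
graph and any $N$, the proof of (1) shows that it is not definable in $\T$.

Finally, \eqref{add} is a multiset program that is not definable by any
program satisfying $\SCT_1$. Otherwise it would have an invariant solution.
For distinct colours $\gamma$ and $\delta$, its second rule forces
$\add\,\infty_\gamma\,\infty_\delta$ and $\add\,\infty_\delta\,\infty_\gamma$ to be
one and the same infinite numeral. By invariance, the colour of this numeral
is fixed by every permutation that preserves the set $\{\gamma,\delta\}$. There
is no such colour.

\section{Conclusion}

For simply typed programs given by case trees, we have characterized the call
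graphs that can be compiled, with their conversions, to recursors, to the
criterion of Blanqui and Genestier, and to multiset recursion. In this
fragment, dropping the word ``idempotent'' from the size-change principle
changes what can be defined. The resulting criterion goes beyond recursors,
but does not reach the multiset decrease of the Computability Closure. The
idempotent version reaches it, and adds nothing to it up to definability.

The translations are effective and use no $\eta$-rule. So $\SCT_\infty$ is a
decidable test under which size-change definitions can be exported to a
system that has only recursors. No sound test based on our call graphs alone
can accept more.

Two questions are left open. The first is whether the negative results
survive type-level rewriting. Our model does not extend directly, because a
type defined by recursion on $\infty_\gamma$ would have to solve a recursive
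type equation. The second concerns $\SCT_k$ for $1<k<\infty$.
Proposition~\ref{reduction} applies to these conditions, but we do not know
whether the analogue of Theorem~\ref{main}(2) holds for them.

\end{document}
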